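# Stability of Optimal Controls for the Stationary Boussinesq Equations with Weak or No Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity- and vorticity-tracking control problems for the stationary Boussinesq equations are studied. Under the hypotheses of Alekseev and Tereshko, the dependence of optimal solutions on the boundary velocity is shown to be Lipschitz rather than Hölder with exponent 1/2. Stronger results are obtained for control by the heat flux through a smooth part of the wall, provided that gravity is constant, the wall with prescribed temperature is not horizontal, and the observation region adjoins the heated part. For vorticity and $H^1$ velocity tracking with a small residual, uniqueness and Lipschitz stability (of the control in $H^{-5/2}$) then hold uniformly in the regularization parameter $\mu\ge0$. For $L^2$ tracking, residuals of order $\mu^{2/7}$ are admissible instead of order $\mu$. For bounded control sets these results apply to small data. They also apply near a nonsingular state at arbitrary Reynolds and Rayleigh numbers, if $\mu$ is small and either the whole domain is observed or the sources are analytic. Examples show that $2/7$ is optimal in the class of convex control sets and that neither geometric hypothesis can be omitted.

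## 1. Introduction

Steering a convective flow by heating, and recovering a heat flux from measured velocities, both lead to the minimization of a tracking functional over solutions of the Boussinesq equations. Such problems are not convex. Their minimizers need be neither unique nor stable, as is known for general classes of nonlinear state equations [9, 10].

Sufficient conditions for uniqueness and stability were given by Alekseev and Tereshko [1, Theorems 4.1–4.4, 5.1, 5.2]; see [2–4] for related controls and models. Two hypotheses are made in [1]. The model Reynolds and Rayleigh numbers must satisfy $\mathrm{Re}+\mathrm{Ra}<1/2$, and the regularization parameter $\mu$ must exceed a multiple of the size of the velocities and targets. The resulting estimates are Lipschitz in the target and Hölder with exponent $1/2$ in the boundary velocity.

For the steady Navier–Stokes equations with quadratic cost, Roubíček and Tröltzsch [5] proved Lipschitz stability under a second-order condition or at small Reynolds number. Unregularized flow control with distributed controls is treated in [6–8] under growth assumptions at the minimizer. Closest to our aim is the work of Jork and Simon [7] on the nonstationary planar Boussinesq system, where second-order growth is derived from a small residual when both velocity and temperature are tracked. In the problems of [1] the temperature is not observed.

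The goal of this paper is to determine how much regularization these problems need. We first prove Lipschitz stability in the full setting of [1], under weaker hypotheses (Theorem 4.1). Our main results, Theorems 5.6–5.8, concern control by the heat flux through a smooth part $\Sigma$ of the wall. They assume constant gravity, a nonhorizontal piece of wall with prescribed temperature, and an observation region $Q$ adjoining $\Sigma$. The table shows the size of the residual (the distance between observation and target) for which we obtain uniqueness and Lipschitz stability when $\mu\le1$.

| Setting | Admissible residual | Optimality (Theorem 6.2) |
|---|---|---|
| Any $Q$ and functional, $\mathrm{Re}+\mathrm{Ra}<1$ | $\varepsilon\mu$ | no smaller power of $\mu$ suffices |
| Geometry above, $L^2$ tracking | $\varepsilon\mu^{2/7}$ | the order $\mu^{2/7}$ is exact |
| Geometry above, $H^1$ or vorticity tracking | $\varepsilon$, including $\mu=0$ | both geometric hypotheses are needed |

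For bounded control sets, the last two rows hold for small data. They also hold for small $\mu$ near any nonsingular state, whatever the Reynolds and Rayleigh numbers, if $Q$ is the whole domain or the sources are analytic. In these rows the $\mu$-independent estimate for the control, available in the last row, is in $H^{-5/2}$. Optimality refers to bounds that are uniform over convex control sets.

The comparison of two optimality systems is taken from [1], and the increment formula goes back at least to [11]. Absorbing the nonlinearity by a small adjoint state, with or without interpolation, is a known device [12, 13]. That velocity data can determine the temperature is known in data assimilation for Bénard convection [14]. Our new ingredient is an observability inequality (Lemma 5.3). It bounds the unobserved temperature by the vorticity, in a norm that is also strong enough to control the convective nonlinearity.

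Sections 2 and 3 contain the boundary problem, the control problems and two basic inequalities. Section 4 treats the general regularized problem and Section 5 the heat flux problem. Section 6 gives the counterexamples.

## 2. Statement of Boundary Problem

We consider the equations

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=F-bT,\quad \operatorname{div}u=0,\quad -\lambda\Delta T+u\cdot\nabla T=f\quad\text{in }\Omega,\tag{2.1}$$

$$u=g\ \text{ on }\Gamma,\qquad T=\psi\ \text{ on }\Gamma_D,\qquad \lambda(\partial_nT+\alpha T)=\chi\ \text{ on }\Gamma_N,\tag{2.2}$$

with constants $\nu,\lambda>0$, under the following conditions.

(i) $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of $\Gamma_D$ and $\Gamma_N$, and $\operatorname{meas}\Gamma_D>0$.

(ii) $F\in H^{-1}(\Omega)^d$, $b\in L^2(\Omega)^d$, and $0\le\alpha\in L^2(\Gamma_N)$.

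We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_k$ for the norm of $H^k(\Omega)$. The symbols $\|\chi\|$, $\|\psi\|$, $\|g\|$ refer to $L^2(\Gamma_N)$, $H^{1/2}(\Gamma_D)$, $H^{1/2}(\Gamma)^d$.

Let $W$ consist of the solenoidal fields in $H^1(\Omega)^d$ with $u\cdot n=0$ on $\Gamma_N$ and zero flux through each component of $\Gamma$. Put

$$V=W\cap H_0^1(\Omega)^d,\quad \mathcal T=\{S\in H^1(\Omega):S|_{\Gamma_D}=0\},\quad X=W\times H^1(\Omega),\quad Z=V\times\mathcal T.$$

The function $g$ is always the trace of an element of $W$. We fix bounded linear extension operators $g\mapsto Rg\in W$ and $\psi\mapsto R_D\psi\in H^1(\Omega)$, with $\|R_D\psi\|_1\le C_1\|\psi\|$.

The constants of [1, Lemma 2.1] are retained. Thus $\|\nabla v\|^2\ge\delta_0\|v\|_1^2$ on $H^1_0(\Omega)^d$, $\|\nabla S\|^2\ge\delta_1\|S\|_1^2$ on $\mathcal T$, and

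$$\begin{gathered}|((u\cdot\nabla)w,v)|\le\gamma_0\|u\|_1\|w\|_1\|v\|_1,\qquad |(u\cdot\nabla T,S)|\le\gamma_1\|u\|_1\|T\|_1\|S\|_1,\\ |(bT,v)|\le\beta_1\|T\|_1\|v\|_1,\qquad |(\chi,S)_{\Gamma_N}|\le\gamma_2\|\chi\|\|S\|_1,\\ |(\alpha T,S)_{\Gamma_N}|\le\gamma_3\|\alpha\|_{\Gamma_N}\|T\|_1\|S\|_1,\qquad\|S\|\le\gamma_4\|S\|_1,\qquad\|\operatorname{rot}v\|\le C_r\|v\|_1.\end{gathered}\tag{2.3}$$

For $u\in W$, $w\in H^1(\Omega)^d$, $\tau\in H^1(\Omega)$ and $(v,S)\in Z$, integration by parts gives

$$((u\cdot\nabla)w,v)=-((u\cdot\nabla)v,w),\qquad (u\cdot\nabla\tau,S)=-(u\cdot\nabla S,\tau).\tag{2.4}$$

For $y=(u,T)$ and $\tilde y=(w,\tau)$ in $X$, and $z=(v,S)\in Z$, define

$$\begin{aligned}A(y,z)&=\nu(\nabla u,\nabla v)+(bT,v)+\lambda(\nabla T,\nabla S)+\lambda(\alpha T,S)_{\Gamma_N},\\ B(y,\tilde y,z)&=((u\cdot\nabla)w,v)+(u\cdot\nabla\tau,S),\\ L_y(\tilde y,z)&=A(\tilde y,z)+B(y,\tilde y,z)+B(\tilde y,y,z).\end{aligned}$$

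Write $c=(\chi,\psi,f)$ and $\langle c,S\rangle=(f,S)+(\chi,S)_{\Gamma_N}$. A *state* for $(c,g)$ is an element $y\in X$ with $u|_\Gamma=g$, $T|_{\Gamma_D}=\psi$ and

$$A(y,z)+B(y,y,z)=\langle F,v\rangle+\langle c,S\rangle\qquad\forall z\in Z.\tag{2.5}$$

States exist for all data [1, Theorem 2.2]. Each determines a pressure $p\in L^2(\Omega)$ of zero mean through the inf-sup condition. We call $y$ *nonsingular* if $L_y:Z\to Z^*$ is invertible, and then put $m(y)=\|L_y^{-1}\|$. Nonsingularity is an open condition in $X$, and $m$ is continuous.

When two states $y_1,y_2$ are compared, letters without an index denote differences: $y=y_1-y_2$, $c=c_1-c_2$, $g=g_1-g_2$, and so on. For $v\in H^1_0(\Omega)^d$ and $S\in\mathcal T$ they satisfy

$$\nu(\nabla u,\nabla v)+((u_2\cdot\nabla)u+(u\cdot\nabla)u_1,v)+(bT,v)=(p,\operatorname{div}v),\tag{2.6}$$

$$\lambda(\nabla T,\nabla S)+\lambda(\alpha T,S)_{\Gamma_N}+(u_2\cdot\nabla T+u\cdot\nabla T_1,S)=\langle c,S\rangle.\tag{2.7}$$

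We shall need the standard Leray–Hopf bound in the following form.

**Lemma 2.1.** *Fix $f,\psi,g_*$. The set of all states with $\chi$ in a bounded set and $g$ sufficiently close to $g_*$ is bounded in $X$.*

*Proof.* By Hopf's lemma [15, Lemma IV.2.3], $g_*$ has an extension $u^0\in W$ with $|((v\cdot\nabla)u^0,v)|\le\frac14\delta_0\nu\|v\|_1^2$ on $V$. For $g$ near $g_*$, the field $u^g=u^0+R(g-g_*)$ satisfies the same inequality with $\frac12$. Testing (2.5) with $(u-u^g,0)$ gives $\|u\|_1\le C(1+\|T\|_1)$.

Subtracting a function in $C_c^\infty(\Omega)$ from $R_D\psi$, we obtain an extension $T^0$ of $\psi$ with $\|T^0\|_{L^4}\le\varepsilon$. Testing with $(0,T-T^0)$ and using (2.4) gives $\|T\|_1\le C_\varepsilon+C\varepsilon\|u\|_1$. Now take $\varepsilon$ small. ∎

## 3. Statement of Control Problems

Let $Q\subset\Omega$ be open and nonempty. The three functionals of [1] correspond to the observation operators

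$$\mathcal O_1u=u|_Q\in L^2(Q),\qquad \mathcal O_2u=u|_Q\in H^1(Q),\qquad \mathcal O_3u=\operatorname{rot}u|_Q\in L^2(Q).$$

We denote any one of them by $\mathcal O$ and the corresponding Hilbert space by $\mathcal H$. Norms and inner products of observations and targets are taken in $\mathcal H$. We have $\|\mathcal Ou\|\le C_{\mathcal O}\|u\|_1$ with $C_{\mathcal O}=\gamma_4,1,C_r$, respectively. Assume the following.

(iii) $K=K_1\times K_2\times K_3$, where $K_1\subset L^2(\Gamma_N)$, $K_2\subset H^{1/2}(\Gamma_D)$, $K_3\subset L^2(\Omega)$ are nonempty, closed and convex.

A pair $(y,c)$ is *admissible* for $g$ if $c\in K$ and $y$ is a state for $(c,g)$. Given a target $h\in\mathcal H$, problem $P(h,g)$ is to minimize

$$J(y,c)=\tfrac12\|\mathcal Ou-h\|^2+\tfrac12|c|_\mu^2,\qquad |c|_\mu^2=\mu_1\|\chi\|^2+\mu_2\|\psi\|^2+\mu_3\|f\|^2,\tag{3.1}$$

over all admissible pairs, where $\mu_j\ge0$. This is problem (3.5) of [1] with $\mu_0=1$. The number $r=\|\mathcal Ou-h\|$ is the *residual*. By the compact embedding $H^1\subset L^4$, the admissible set is weakly sequentially closed. Hence a solution exists whenever there is a bounded minimizing sequence.

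For a nonsingular state $y$, define the adjoint state $z=(\xi,\theta)\in Z$ by

$$L_y(\tilde y,z)=(\mathcal Ou-h,\mathcal Ow)\quad\forall\tilde y=(w,\tau)\in Z.\tag{3.2}$$

Then $\|z\|_X\le C_{\mathcal O}m(y)r$. The functional $\ell(\tilde y)=(\mathcal Ou-h,\mathcal Ow)-L_y(\tilde y,z)$ on $X$ vanishes on $Z$. We call an admissible pair with nonsingular state *stationary* if

$$\ell(0,R_D(\psi'-\psi))+\langle c'-c,\theta\rangle+(c,c'-c)_\mu\ge0\qquad\forall c'\in K.\tag{3.3}$$

Every solution with nonsingular state is stationary. Indeed, the implicit function theorem gives a smooth branch of states for the controls $c+t(c'-c)$, and the left side of (3.3) is the derivative of $J$ along this branch at $t=0$.

For two admissible pairs put $E^2=\|\mathcal Ou\|^2+|c|_\mu^2$. Since (2.5) is quadratic,

$$L_{y_1}(y,z)=\langle c,S\rangle+B(y,y,z),\qquad L_{y_2}(y,z)=\langle c,S\rangle-B(y,y,z)\qquad\forall z=(v,S)\in Z.\tag{3.4}$$

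Suppose the first pair is stationary for $P(h_1,g_1)$. Let $\hat y=(\hat u,\hat T)\in W\times\mathcal T$ be the solution of $L_{y_1}(\hat y,\cdot)=0$ with $\hat u|_\Gamma=g$. Then $\|\hat y\|_X\le C\|g\|$, where $C$ is controlled by $\|y_1\|_X$ and $m(y_1)$. As $y-\hat y-(0,R_D\psi)\in Z$, relation (3.4) and inequality (3.3) with $c'=c_2$ give

$$\begin{aligned}(\mathcal Ou_1-h_1,\mathcal Ou)&=\ell_1(\hat y)+\ell_1(0,R_D\psi)+\langle c,\theta_1\rangle+B(y,y,z_1)\\&\le\ell_1(\hat y)-(c_1,c)_\mu+B(y,y,z_1).\end{aligned}\tag{3.5}$$

If $g=0$, then $\hat y=0$, and expanding the squares in (3.1) with $h=h_1$ yields

$$J(y_2,c_2)-J(y_1,c_1)\ge\tfrac12E^2-B(y,y,z_1).\tag{3.6}$$

Suppose next that the second pair is stationary for $P(h_2,g_2)$. In the same way,

$$(\mathcal Ou_2-h_2,\mathcal Ou)\ge\ell_2(\hat y)-(c_2,c)_\mu-B(y,y,z_2).$$

The choice of $\hat y$ gives $\ell_1(\hat y)=(\mathcal Ou_1-h_1,\mathcal O\hat u)$ and

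$$\ell_2(\hat y)=(\mathcal Ou_2-h_2,\mathcal O\hat u)+B(y,\hat y,z_2)+B(\hat y,y,z_2).$$

Subtracting, and writing $h=h_1-h_2$, we get

$$E^2\le(h,\mathcal Ou)+(\mathcal Ou-h,\mathcal O\hat u)+B(y,y,z_1+z_2)-B(y,\hat y,z_2)-B(\hat y,y,z_2).\tag{3.7}$$

We record these two inequalities.

**Theorem 3.1.** *Let (i)–(iii) hold and let $(y_1,c_1)$ be stationary for $P(h_1,g_1)$. Then (3.6) holds for every pair $(y_2,c_2)$ admissible for $g_1$, and (3.7) holds for every pair $(y_2,c_2)$ stationary for $P(h_2,g_2)$.*

Inequality (3.7) is a form of [1, (3.30)] in which every term on the right is a product of at least two differences.

## 4. Regularized Control Problems for General Observation Regions

In this section $\mu_j>0$ for each $j$ such that $K_j$ has more than one element. Suppose that all states admissible for $g_1$ or $g_2$ satisfy $\|u\|_1\le M_u$ and $\|T\|_1\le M_T$, and that

$$q:=1-\mathrm{Re}-\mathrm{Ra}>0,\qquad \mathrm{Re}=\frac{\gamma_0M_u}{\delta_0\nu},\qquad \mathrm{Ra}=\frac{\gamma_1\beta_1M_T}{\delta_0\nu\,\delta_1\lambda}.\tag{4.1}$$

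Then both problems have solutions. Testing (3.2) with $(0,\theta)$ and $(\xi,0)$ gives

$$\|\theta\|_1\le\frac{\beta_1}{\delta_1\lambda}\|\xi\|_1,\qquad\|\xi\|_1\le\frac{C_{\mathcal O}\,r}{\delta_0\nu q}.\tag{4.2}$$

The same componentwise tests with general right-hand sides show that $L_y$ and its transpose are bounded below on $Z$. So all admissible states are nonsingular, and $m(y)$ is bounded in terms of $M_u$, $M_T$ and $q$.

Put

$$k_1=\frac{\gamma_2}{\delta_1\lambda},\qquad k_2=C_1\Big(1+\frac{\lambda+\gamma_1M_u+\lambda\gamma_3\|\alpha\|_{\Gamma_N}}{\delta_1\lambda}\Big),\qquad k_3=\frac{\gamma_4}{\delta_1\lambda}.$$

Let $D^2=\sum k_j^2/\mu_j$, where the sum runs over the sets $K_j$ with more than one element. Testing (2.6) with $u-Rg$ and (2.7) with $T-R_D\psi$, we find

$$\delta_0\nu(1-\mathrm{Re})\|u\|_1\le\beta_1\|T\|_1+C\|g\|,\qquad\|T\|_1\le D|c|_\mu+\frac{\gamma_1M_T}{\delta_1\lambda}\|u\|_1.$$

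Consequently

$$\|u\|_1\le\frac{\beta_1D}{\delta_0\nu q}|c|_\mu+C\|g\|,\qquad\|T\|_1\le\frac{(1-\mathrm{Re})D}{q}|c|_\mu+C\|g\|.\tag{4.3}$$

Let $\bar r$ bound the residuals of the solutions of both problems. One may always take $\bar r=C_{\mathcal O}M_u+\max\|h_i\|$. Set

$$x=\frac{\gamma_1\delta_0\nu}{\gamma_0\delta_1\lambda},\qquad H=\frac{2\gamma_0C_{\mathcal O}\bar r}{\delta_0\nu}\Big(\frac{\beta_1}{\delta_0\nu}\Big)^2\,\frac{1+x(1-\mathrm{Re})}{q^3}\,D^2.\tag{4.4}$$

By (2.3), (4.2) and (4.3),

$$|B(y,y,z_1+z_2)|\le H|c|_\mu^2+C\|g\|(|c|_\mu+\|g\|).$$

The other terms on the right of (3.7) are at most $C(\|h\|+\|g\|)(E+\|g\|)$. If $H<1$, it follows that $E\le C(\|h\|+\|g\|)$. The state is then estimated by (4.3), and the pressure by (2.6).

It remains to compare $H<1$ with the hypotheses of [1]. With the universal choice of $\bar r$, the quantity $\gamma(\mathcal Re+\mathcal Re^0)$ of [1] equals $C_{\mathcal O}\bar r/(\delta_0\nu)$. (In [1, (5.7)] we read $\gamma=C_r^2/\gamma_0$, as [1, (5.6)] requires.) Conditions (4.27) and (4.45) of [1] imply $\mu_1\ge4\Lambda k_1^2$ and $\mu_j\ge8\Lambda k_j^2$ $(j=1,2,3)$, respectively, where

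$$\Lambda=\frac{\gamma_0C_{\mathcal O}\bar r}{\delta_0\nu}\Big(\frac{\beta_1}{\delta_0\nu}\Big)^2\frac{12+x^2}{(1-2\mathrm{Ra})^2}.$$

In both cases $\Lambda D^2\le3/8$. Condition (3.19) of [1] means $q>1/2$. Since $1-\mathrm{Re}=q+\mathrm{Ra}$, it gives

$$(1-2\mathrm{Ra})^2q^{-3}\le8,\qquad(1-2\mathrm{Ra})^2(1-\mathrm{Re})q^{-3}\le4.$$

Therefore $H\le(6+3x)/(12+x^2)\le3/4$. We have arrived at the following result.

**Theorem 4.1.** *Let (i)–(iii) and (4.1) hold, and let $H<1$. Then $P(h_1,g_1)$ and $P(h_2,g_2)$ have unique solutions, and*

$$|c_1-c_2|_\mu+\|u_1-u_2\|_1+\|T_1-T_2\|_1+\|p_1-p_2\|\le C\big(\|h_1-h_2\|+\|g_1-g_2\|\big).$$

*The constant depends only on the fixed data, $M_u$, $M_T$, the $\mu_j$ and a lower bound for $1-H$. The hypotheses of each of Theorems 4.1–4.4, 5.1, 5.2 of [1] imply (4.1) and $H\le3/4$.*

## 5. Heat Flux Control Problems with Weak or No Regularization

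From now on $f$ and $\psi$ are fixed, the only control is $\chi$, and $\mu=\mu_1$. Thus $E^2=\|\mathcal Ou\|^2+\mu\|\chi\|^2$. We consider states with $\|y_i\|_X\le M$ and impose the following conditions.

(iv) $b=\beta e_d$ with a constant $\beta\ne0$. The wall $\Gamma_D$ has a nonhorizontal piece: there is an open ball $B_0$ with $B_0\cap\Gamma\subset\Gamma_D$ such that some point of $B_0\cap\Omega$ and some point of $B_0\setminus\overline\Omega$ have the same height $x_d$.

(v) All elements of $K_1$ coincide outside a nonempty compact set $\Sigma\subset\Gamma_N$. In a neighborhood of $\Sigma$ the boundary belongs to $\Gamma_N$, and $\Gamma$ and $\alpha$ are of class $C^\infty$.

(vi) $Q$ contains the intersection of $\Omega$ with a neighborhood of $\Sigma$.

(vii) One of the following holds: (a) $Q=\Omega$; (b) $F$ and $f$ are real analytic in $\Omega$, for instance zero; (c) $M\le M_0$, where $M_0>0$ is given by Lemma 5.3.

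A rectangular cavity with prescribed temperature on a side wall and a heater inside another wall satisfies (iv) and (v). So does a container with prescribed wall temperature around a smooth heated body. In that case $\Sigma=\Gamma_N$, and (v) does not restrict $K_1$.

The constants below depend on $M$, $\Omega$, $\Gamma_D$, $\Sigma$, $Q$, $\nu$, $\lambda$, $\beta$, $\alpha$, and in case (b) on $F$ and $f$. They do not depend on $\mu$, $K_1$, $h_i$ or $g_i$.

In case (a) put $\eta\equiv1$. Otherwise fix a smooth function $0\le\eta\le1$ that equals $1$ near $\Sigma$ and satisfies $\Omega\cap\operatorname{supp}\eta\subset Q$. Let $\varrho(x)=\operatorname{dist}(x,\Sigma)$ and

$$\|T\|_*=\sup_{\|w\|_1\le1}(T,w),\qquad\|\chi\|_{-5/2}=\sup_{\|\Phi\|_3\le1}(\chi,\Phi)_{\Gamma_N},\qquad N=\|u\|_1+\|T\|_*.$$

The suprema are taken over $H^1(\Omega)$ and $H^3(\Omega)$. On functions supported in $\Sigma$, the second one is an $H^{-5/2}$ norm. For differences of states we have $T\in\mathcal T$, $\operatorname{supp}\chi\subset\Sigma$ and $\|g\|\le CN$.

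**Lemma 5.1.** *Differences of states satisfy $\|\varrho^2T\|_1+\|\varrho T\|+\|p\|+\|\chi\|_{-5/2}\le CN$.*

*Proof.* Put $Y=\varrho^2T$ and take $S=\varrho^2Y$ in (2.7). The flux term vanishes and the Robin term is nonnegative. By direct computation and (2.4),

$$(\nabla T,\nabla S)\ge\|\nabla Y\|^2-4\|\varrho T\|^2,\qquad(u_2\cdot\nabla T,S)=-2(\varrho T\,u_2\cdot\nabla\varrho,Y).$$

Hence $\|Y\|_1\le C(\|\varrho T\|+\|u\|_1)$. Since $\|\varrho T\|^2=(T,Y)\le\|T\|_*\|Y\|_1$, the first two bounds follow. The pressure bound follows from (2.6) and the inf-sup condition.

Let $\Phi\in H^3(\Omega)$. The trace theorem [16, Theorem 1.5.1.2] provides $\Phi'$, supported in the neighborhood from (v), such that $\Phi'=\Phi$ on $\Sigma$, $\partial_n\Phi'+\alpha\Phi'=0$ on $\Gamma_N$, and $\|\Phi'\|_3\le C\|\Phi\|_3$. By (2.7),

$$(\chi,\Phi)_{\Gamma_N}=-(T,\lambda\Delta\Phi'+u_2\cdot\nabla\Phi')+(u\cdot\nabla T_1,\Phi').$$

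Because $\nabla\Phi'\in H^2\subset L^\infty\cap W^{1,4}$, the right side is at most $CN\|\Phi\|_3$. ∎

The next lemma splits a test function into one part seen by the heat equation and one part seen by the momentum equation.

**Lemma 5.2.** *Let $U$ be a bounded $C^\infty$ domain. There are $\varpi_0,\varpi_1\in C_c^\infty(U)$ such that every $w\in H^1(U)$ can be written as*

$$w=\Delta\varphi+v\cdot e_d+s_0\varpi_0+s_1\varpi_1,$$

*where $\varphi\in H^3(U)\cap H_0^2(U)$, $v\in H_0^1(U)^d$, $\operatorname{div}v=0$, and*

$$\|\varphi\|_{H^3}+\|v\|_{H^1}+|s_0|+|s_1|\le C\|w\|_{H^1}.$$

*Proof.* By the trace theorem choose $\varphi_1\in H^3(U)$ with $\varphi_1=\partial_n\varphi_1=0$ and $\partial_n^2\varphi_1=w$ on $\partial U$. Then $w-\Delta\varphi_1\in H_0^1(U)$. Take $\varpi_0,\varpi_1$ biorthogonal to $1,x_d$. Choose $s_0,s_1$ so that $w_0=w-\Delta\varphi_1-s_0\varpi_0-s_1\varpi_1$ is orthogonal to $1$ and $x_d$.

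By Bogovskii's theorem [17, Section III.3], a function in $H_0^k(U)$ with zero mean is the divergence of a field in $H_0^{k+1}(U)^d$, with a norm bound. Thus $w_0=\operatorname{div}a$ with $a\in H_0^2(U)^d$. Since $\int a_d=-\int x_dw_0=0$, we also have $a_d=\operatorname{div}a'$ with $a'\in H_0^3(U)^d$. Then

$$w_0=\Delta a'_d+\sum_{j<d}\partial_j\Psi_j,\qquad\Psi_j=a_j+\partial_da'_j-\partial_ja'_d\in H_0^2(U).$$

Set $\varphi=\varphi_1+a'_d$ and $v=\big(-\partial_d\Psi_1,\dots,-\partial_d\Psi_{d-1},\sum_{j<d}\partial_j\Psi_j\big)$. ∎

**Lemma 5.3 (observability).** *There is $M_0>0$, independent of $F,f,\psi$, such that under (iv)–(vii) the difference of any two states of norm at most $M$ satisfies*

$$N\le C\big(\|\eta\operatorname{rot}u\|+\|g\|\big).\tag{5.1}$$

*Proof.* We use a compactness and uniqueness argument. If the assertion fails, there are pairs of states $y_1^k,y_2^k$ whose differences, divided by $N$, are solutions $(u^k,T^k)$ of (2.6), (2.7) with

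$$\|u^k\|_1+\|T^k\|_*=1,\qquad\|\eta\operatorname{rot}u^k\|+\|g^k\|\to0.$$

In cases (a) and (c) the data $F,f,\psi$ may depend on $k$. In case (c) we may assume $y_i^k\to0$.

By Lemma 5.1, after passing to a subsequence, $y_i^k\rightharpoonup y_i^\infty$ in $X$, $u^k\rightharpoonup u\in V$, and $\varrho^2T^k\rightharpoonup\varrho^2T$ in $\mathcal T$. The limit $(u,T)$ satisfies (2.6), (2.7) in the interior of $\Omega$, with coefficients $y_i^\infty$. Moreover $\eta\operatorname{rot}u=0$.

*Step 1: the limit is zero.* In case (a) we have $\operatorname{rot}u=0$ in $\Omega$. In cases (b) and (c) the coefficients $y_i^\infty$ are analytic or zero, and so $(u,T)$ is analytic. Here we use interior regularity and the interior analyticity of smooth solutions of analytic elliptic systems [18]. Again $\operatorname{rot}u=0$ in $\Omega$. As $\|\nabla u\|=\|\operatorname{rot}u\|$ on $V$, we obtain $u=0$.

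By (2.6), $Te_d$ is now a gradient, so $\partial_jT=0$ for $j<d$. On a small cube in $\Omega$ we therefore have $T=t(x_d)$ and $\lambda t''=(u_2^\infty\cdot e_d)t'$. Averaging in the horizontal variables gives $\lambda t''=a(x_d)t'$ with $a\in L^2$. Thus $t'$ vanishes either identically or nowhere. It follows that the set of points near which $T$ is constant is open and closed in $\Omega$.

Extend $T$ by zero to the ball $B_0$ of (iv). The extension belongs to $H^1_{\rm loc}(B_0)$ and has zero horizontal derivatives, so it depends only on $x_d$. It vanishes on $B_0\setminus\overline\Omega$. By (iv) it then vanishes on an open subset of $\Omega$, and hence $T=0$. By Rellich's theorem,

$$u^k\to0\ \text{in }L^4(\Omega),\qquad T^k\to0\ \text{in }L^2(\Omega\cap\{\varrho>\varepsilon\})\quad\forall\varepsilon>0.\tag{5.2}$$

*Step 2: $\|T^k\|_*\to0$.* Take finitely many cutoffs $\zeta_j$ with $\sum\zeta_j=1$ near $\Sigma$, such that $\Omega\cap\operatorname{supp}\zeta_j$ lies in a smooth domain $U_j\subset\Omega\cap\{\eta=1\}$. All limits in this step are uniform for $\|w\|_1\le1$. By (5.2), $(T^k,(1-\sum\zeta_j)w)\to0$.

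Decompose $\zeta_jw$ on $U=U_j$ by Lemma 5.2, and extend $\varphi$ and $v$ by zero. The terms with $\varpi_0,\varpi_1$ tend to zero by (5.2). Equations (2.6) and (2.4) give

$$\beta(T^k,v\cdot e_d)=-\nu(\operatorname{rot}u^k,\operatorname{rot}v)+((u_2^k\cdot\nabla)v,u^k)-((u^k\cdot\nabla)u_1^k,v)\to0.$$

Equations (2.7) and (2.4) give

$$\lambda(T^k,\Delta\varphi)=-(T^k,u_2^k\cdot\nabla\varphi)+(u^k\cdot\nabla T_1^k,\varphi).$$

The last term tends to zero, and so does the part of the first integral over $\{\varrho>\varepsilon\}$.

On $U$ we have $\varrho\ge\operatorname{dist}(\cdot,\partial U)$, and $\nabla\varphi\in W_0^{1,6}(U)^d$. By Hardy's inequality and Lemma 5.1, the remaining part is at most

$$\|\varrho T^k\|\,\|u_2^k\|_{L^6}\,\|\nabla\varphi/\varrho\|_{L^6}\,|U\cap\{\varrho\le\varepsilon\}|^{1/6}\le C|U\cap\{\varrho\le\varepsilon\}|^{1/6}.$$

This tends to zero with $\varepsilon$, uniformly in $k$.

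*Step 3.* Testing (2.6) with $u^k-Rg^k$ gives

$$\|u^k\|_1^2\le C\big(\|T^k\|_*+\|u^k\|_{L^4}+\|g^k\|\big)\to0.$$

Together with Step 2, this contradicts the normalization. ∎

Define the threshold

$$\omega=\omega(\mu)=\begin{cases}\min(1,\mu^{2/7}),&\mathcal O=\mathcal O_1,\ \mu>0,\\ 1,&\mathcal O=\mathcal O_2\text{ or }\mathcal O_3,\ \mu\ge0.\end{cases}\tag{5.3}$$

**Lemma 5.4.** *Differences of states satisfy*

$$\|T\|_1\le C\big(N+N^{1/5}\|\chi\|^{4/5}\big),\qquad\omega N^2\le C\big(E^2+\|g\|^2\big).\tag{5.4}$$

*Proof.* Take $S=T$ in (2.7) and use the trace inequality $\|T\|_{L^2(\Gamma)}^2\le C\|T\|\|T\|_1$. This gives $\|T\|_1\le C(N+\|\chi\|^{2/3}\|T\|^{1/3})$. Since $\|T\|^2\le N\|T\|_1$, we get

$$\|T\|\le C\big(N+N^{3/5}\|\chi\|^{2/5}\big),\tag{5.5}$$

and the first estimate follows. For $\mathcal O_2$ and $\mathcal O_3$ the second estimate is immediate from (5.1).

For $\mathcal O_1$ put $s=\|\mathcal O_1u\|+\|g\|$ and $\tilde u=u-Rg$. Then $\|\eta\tilde u\|\le Cs$, $\|\tilde u\|_1\le CN$ and $\|\eta^2\tilde u\|_{L^3}\le C(sN)^{1/2}$.

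Take $v=\eta^2\tilde u$ in (2.6). The pressure term and the terms containing $\nabla\eta$ or $\nabla Rg$ are at most $CNs$. The convective terms are at most $CN(sN)^{1/2}$. The buoyancy term is at most $C\|T\|s$. By (5.1) and (5.5),

$$N^2\le C\big(s^2+Ns+N^{3/2}s^{1/2}+N^{3/5}\|\chi\|^{2/5}s\big).$$

Hence $N\le C(s+s^{5/7}\|\chi\|^{2/7})$. Young's inequality now gives

$$\omega N^2\le C\big(s^2+s^{10/7}(\mu\|\chi\|^2)^{2/7}\big)\le C\big(s^2+\mu\|\chi\|^2\big).\qquad∎$$

The weak norm $N$ also controls the nonlinearity, because the adjoint temperature is regular near the heater.

**Lemma 5.5.** *Let $z_i$ be the adjoint state of $y_i$, where $m(y_i)\le m$. For every $\tilde y=(w,\tau)\in X$,*

$$|B(\tilde y,y,z_i)|\le Cmr_iN\|w\|_1,\qquad|B(y,\tilde y,z_i)|\le Cmr_iN\|\tilde y\|_X.$$

*In particular, $|B(y,y,z_i)|\le Cmr_iN^2$.*

*Proof.* We have $\|z_i\|_X\le Cmr_i$, so every term except $(w\cdot\nabla T,\theta_i)$ is covered by (2.3). Taking $w=0$ in (3.2) shows that

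$$-\lambda\Delta\theta_i=u_i\cdot\nabla\theta_i-b\cdot\xi_i\ \text{ in }\Omega,\qquad\partial_n\theta_i+\alpha\theta_i=0\ \text{ on }\Gamma_N.$$

Here $u_i,\xi_i\in L^6$. Apply the local $W^{2,s}$ estimate for the Robin problem [16, Chapter 2] on shrinking neighborhoods of $\Sigma$, successively with $s=3/2,\,2,\,3,\,4$. The first three steps place $\nabla\theta_i$ in $L^3$, $L^6$ and $L^{12}$. The last gives $\|\theta_i\|_{W^{2,4}}\le C\|z_i\|_X$ near $\Sigma$.

Let $\zeta$ be a cutoff supported in that neighborhood and equal to $1$ near $\Sigma$. By (2.4),

$$(w\cdot\nabla T,\theta_i)=-(T,\zeta w\cdot\nabla\theta_i)+\big(w\cdot\nabla((1-\zeta)T),\theta_i\big).$$

We have $\|\zeta w\cdot\nabla\theta_i\|_1\le C\|w\|_1\|z_i\|_X$. By Lemma 5.1, $\|(1-\zeta)T\|_1\le CN$. The assertion follows. ∎

Now let both pairs be stationary, with $m(y_i)\le m$ and $r_i\le\varepsilon\omega$, where $\varepsilon\le1$. From here on the constants may also depend on $m$. Inserting Lemma 5.5 into (3.7), we obtain

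$$E^2\le C(\|h\|+\|g\|)(E+\|g\|)+C\varepsilon\omega(N^2+N\|g\|).$$

By (5.4) and $\omega\le1$, the last term is at most $C\varepsilon(E^2+\|g\|^2)$. For small $\varepsilon$ this gives $E\le C(\|h\|+\|g\|)$, and then (5.4) and Lemma 5.1 bound the remaining differences.

If only the first pair is stationary and $g=0$, the same estimates give $|B(y,y,z_1)|\le C\varepsilon E^2$. By (3.6),

$$J(y_2,\chi_2)-J(y_1,\chi_1)\ge\tfrac14E^2.$$

Finally, $E=0$ forces $N=0$, and hence $y=0$ and $\chi=0$. This proves our main theorem.

**Theorem 5.6.** *Let (i)–(vii) hold, let $M$ and $m$ be given, and let $\omega$ be defined by (5.3). There are $\varepsilon,C>0$, independent of $\mu$, $K_1$, $h_i$ and $g_i$, with the following property. Let $(y_i,\chi_i)$ be stationary for $P(h_i,g_i)$, $i=1,2$, with*

$$\|y_i\|_X\le M,\qquad m(y_i)\le m,\qquad\|\mathcal Ou_i-h_i\|\le\varepsilon\,\omega(\mu).$$

*Then $(y_i,\chi_i)$ is the only minimizer of its problem among all admissible pairs with $\|y\|_X\le M$, and the differences satisfy*

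$$\begin{aligned}\|\mathcal Ou\|+\sqrt\mu\,\|\chi\|+\sqrt\omega\,\big(\|u\|_1+\|p\|+\|T\|_*+\|\varrho^2T\|_1+\|\chi\|_{-5/2}\big)\qquad&\\ \le C\big(\|h_1-h_2\|+\|g_1-g_2\|\big).&\end{aligned}\tag{5.6}$$

We give two settings in which all assumptions on the unknown solutions can be verified from the data.

The first is the small-data setting of [1]. Use case (vii)(c) with $M=\min(1,M_0)$. If $M_u+M_T$ is small, then all admissible states have norm at most $M$, and $\mathrm{Re}+\mathrm{Ra}\le1/2$. By Section 4, $m(y)$ is then uniformly bounded. Solutions exist when $K_1$ is bounded. They are stationary, and their residuals are at most $C_{\mathcal O}M_u+\|h_i\|$. Theorem 5.6 therefore gives the following.

**Theorem 5.7.** *Let (i)–(vi) hold and let $K_1$ be bounded. There is $\varepsilon_0>0$, depending only on $\Omega,\Gamma_D,\Sigma,Q,\nu,\lambda,\beta,\alpha$, with the following property. If the bounds $M_u,M_T$ for the admissible states and the targets satisfy*

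$$M_u+M_T\le\varepsilon_0,\qquad M_u+\|h_i\|\le\varepsilon_0\,\omega(\mu),$$

*then $P(h_1,g_1)$ and $P(h_2,g_2)$ have unique solutions and (5.6) holds. For $\mathcal O_2$ and $\mathcal O_3$ this covers every $\mu\ge0$.*

In the second setting the data are not small, and the boundary problem may have several solutions. Let $K_1$ be bounded, and let $(y_*,\chi_*)$ be admissible for $g_*$ with $y_*$ nonsingular. Take $M$ from Lemma 2.1 and $m=2m(y_*)$. Suppose that $\mu\le\mu_*\le1$ and

$$\|h-\mathcal Ou_*\|+\|g-g_*\|\le\varepsilon_*\,\omega(\mu).\tag{5.7}$$

For small $\varepsilon_*$, problem $P(h,g)$ has a solution, because its admissible set is bounded. The implicit function theorem also provides a state for $(\chi_*,g)$ within $C\|g-g_*\|$ of $y_*$. Comparison with this pair shows that every solution $(\bar y,\bar\chi)$, with residual $r$, satisfies

$$r^2+\mu\|\bar\chi\|^2\le C(\varepsilon_*^2\omega^2+\mu).$$

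Apply (5.4) to $\bar y-y_*$ and use $\mu/\omega^2\le\mu^{3/7}$. This gives

$$(r/\omega)^2+N^2\le C\big(\varepsilon_*^2+\mu_*^{3/7}\big),\qquad\|\bar y-y_*\|_X\le C\big(N+N^{1/5}\big).$$

For small $\varepsilon_*$ and $\mu_*$, every solution is therefore nonsingular, with $m(\bar y)\le m$ and $r\le\varepsilon\omega$. So Theorem 5.6 applies.

**Theorem 5.8.** *Let (i)–(vi) and either (vii)(a) or (vii)(b) hold, and let $K_1$ be bounded. Let $(y_*,\chi_*)$ be admissible for $g_*$, with $y_*$ nonsingular. Then there are $\varepsilon_*,\mu_*,C>0$ such that the following holds for $0\le\mu\le\mu_*$ (with $\mu>0$ if $\mathcal O=\mathcal O_1$). For all $(h,g)$ satisfying (5.7), problem $P(h,g)$ has exactly one solution. The solutions for any two such pairs of data satisfy (5.6). No restriction on the Reynolds or Rayleigh number is imposed.*

**Remark 5.9.** For an attainable target, comparison with the exact control bounds the residual by $C\sqrt\mu$. As $\mu\to0$, this bound does not yield the condition $r\le\varepsilon\mu$ of Theorem 4.1, but it does yield $r\le\varepsilon\mu^{2/7}$.

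## 6. Control Problems with Several Solutions

In this section $F,f,\psi,g,\alpha$ are zero, $b=\beta e_d$ with $\beta\neq0$, and $K_1=\{t\chi_0:|t|\le t_0\}$. The energy estimate shows that all states are $O(t_0)$. For small $t_0$ they are unique, $\mathrm{Re}+\mathrm{Ra}$ is as small as we please, and

$$y(t)=ty'+t^2y''+O(t^3),\qquad A(y',z)=(\chi_0,S)_{\Gamma_N},\qquad A(y'',z)=-B(y',y',z)\quad\forall z\in Z.$$

We call $y'=(u',T')$ the *linear response* to $\chi_0$. Put $a_1=\mathcal Ou'$ and $a_2=\mathcal Ou''$.

**Lemma 6.1.** *Let $a_1\ne0$, and let $h_0\in\mathcal H$ satisfy $(h_0,a_1)=0$ and $(h_0,a_2)\ne0$. Put*

$$R_0=\frac{\|h_0\|\,\big(\|a_1\|^2+\mu\|\chi_0\|^2\big)}{|(h_0,a_2)|}.$$

*For every sufficiently small $t_0$ there is a target $h$ with $\|h\|\le2R_0$ for which both $t_0\chi_0$ and $-t_0\chi_0$ are optimal. Both residuals are at most $2R_0$.*

*Proof.* We may assume $(h_0,a_2)>0$. Take $h=R_0h_0/\|h_0\|+sa_1$ and let $j(t)=J(y(t),t\chi_0)$. Then

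$$j''(0)=-\big(\|a_1\|^2+\mu\|\chi_0\|^2\big)-2s(a_1,a_2).$$

So $j$ is strictly concave on $[-t_0,t_0]$ when $s$ and $t_0$ are small. Moreover,

$$j(t_0)-j(-t_0)=-2st_0\|a_1\|^2+O(t_0^3),$$

uniformly for $|s|\le1$. By continuity this difference vanishes for some $s=O(t_0^2)$. Both endpoints are then minimizers, and $j(\pm t_0)\le j(0)=\|h\|^2/2$. ∎

**Oscillating fluxes.** Let $d=2$. Let $\Omega\subset\{x_1>0\}$ be a bounded convex $C^\infty$ domain whose boundary contains the segment $\{0\}\times[-2,2]$. Put $\Sigma=\{0\}\times[-1,1]$, and let $\Gamma_D$ be a nonhorizontal arc away from the segment. We treat two cases together:

* (A) $Q=\Omega$, $\mathcal O=\mathcal O_1$ and $k=2$;
* (B) $\overline Q\cap\Sigma=\emptyset$, $\mathcal O$ is any of the three operators, and $k\ge2$ is any integer.

For a solenoidal $\xi\in C_c^\infty(Q)^2$, define $\theta\in\mathcal T$ by $\lambda(\nabla\tau,\nabla\theta)=-(b\tau,\xi)$ for all $\tau\in\mathcal T$. There is $h_0\in\mathcal H$ with $(h_0,\mathcal Ow)=\nu(\nabla w,\nabla\xi)$ for $w\in V$. For $\mathcal O_1$ take $-\nu\Delta\xi$, for $\mathcal O_3$ take $\nu\operatorname{rot}\xi$, and for $\mathcal O_2$ use the Riesz theorem. Thus $(h_0,\mathcal Ow)=A((w,\tau),(\xi,\theta))$ on $Z$. For any flux $\chi_0$ it follows that

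$$(h_0,a_1)=(\chi_0,\theta)_{\Gamma_N}=-(bT',\xi),\qquad(h_0,a_2)=((u'\cdot\nabla)\xi,u')+(u'\cdot\nabla\theta,T').\tag{6.1}$$

Fix a nonzero flux $\chi_1$, supported in $\Sigma$ and of zero mean. We claim that $(\chi_1,\theta)_{\Gamma_N}\ne0$ for some $\xi$. Otherwise, by (6.1), the temperature in the linear response to $\chi_1$ has zero $x_1$-derivative in $Q$. Being harmonic, it is then an affine function of $x_2$, which forces $\chi_1=0$.

Fix such a $\xi$. The function $\theta$ is smooth near $\Sigma$. On $\Sigma$ it is nonconstant and satisfies $\partial_1\theta=0$. After a vertical translation, the origin is an interior point of $\Sigma$ and $\nabla\theta(0)=\kappa e_2$ with $\kappa\ne0$.

Choose a small disc about the origin that misses $\operatorname{supp}\xi$, and also $\overline Q$ in case (B). Let $\zeta$ be a cutoff supported in this disc and equal to $1$ near the origin. For small $\sigma>0$ set

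$$\Phi(x)=\operatorname{Re}(1+x_1+ix_2)^{-8},\qquad T_\sigma=\sigma^k\partial_2^k\big(\zeta(x)\Phi(x/\sigma)\big),\qquad\chi_\sigma=\lambda\partial_nT_\sigma.$$

Since $\Phi$ is harmonic, $\Delta T_\sigma=O(\sigma^{k+8})$ uniformly. The response temperature of $\chi_\sigma$ therefore equals $T_\sigma+O(\sigma^{k+8})$ in $H^1$. By (6.1), $(\chi_\sigma,\theta)_{\Gamma_N}=O(\sigma^{k+8})$.

Subtracting an $O(\sigma^{k+8})$ multiple of $\chi_1$ from $\chi_\sigma$, we obtain $\chi_0$ with $(h_0,a_1)=0$. By scaling,

$$\|T'-T_\sigma\|_1\le C\sigma^{k+8},\qquad\|T'\|_1\le C,\qquad\||x|T_\sigma\|\le C\sigma^2,\qquad\|\chi_0\|\le C\sigma^{-1/2}.$$

We next show that

$$\|\nabla u'\|\ge c_0\sigma^2,\qquad\|u'\|\le C\sigma^3,\qquad\|a_1\|\le C\sigma^{k+1},\tag{6.2}$$

where $c_0$ denotes positive constants independent of $\sigma$. Since $\partial_1\partial_2^k\Phi\not\equiv0$, there is a solenoidal $v\in C_c^\infty(\{x_1>0\})^2$ with $\int(v\cdot e_2)\,\partial_2^k\Phi\ne0$. Testing the Stokes equation for $u'$ with $v(x/\sigma)$ gives the first bound.

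For the other two bounds, integrate by parts in $x_2$. No boundary terms arise, because the wall is vertical. For $j\le k$ we obtain

$$|(T_\sigma,v\cdot e_2)|\le C\sigma^{j+1}\|v\|_{H^j(\Omega\cap\operatorname{supp}\zeta)}.\tag{6.3}$$

Let $v\in V$ solve $\nu(\nabla v,\nabla w)=(\phi,w)$ for all $w\in V$, where $\phi\in L^2(\Omega)^2$. Then $(\phi,u')=-\beta(T',v\cdot e_2)$ and $\|v\|_2\le C\|\phi\|$. Estimate (6.3) with $j=2$ gives the second bound, and also the third in case (A).

In case (B) use instead the right-hand side $(\phi,\mathcal Ow)$ with $\phi\in\mathcal H$. Then $v$ solves the homogeneous Stokes system in the half-disc. Local regularity up to the flat boundary [17, Chapter IV] bounds its $H^k$ norm on $\Omega\cap\operatorname{supp}\zeta$ by $C\|\phi\|$. Estimate (6.3) with $j=k$ gives the third bound.

On $\operatorname{supp}\zeta$ we have $|\nabla\theta-\kappa e_2|\le C|x|$. Hence (6.1) and (6.2) yield

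$$(h_0,a_2)=\kappa(u'\cdot e_2,T')+O(\sigma^5)=-\frac{\kappa\nu}{\beta}\|\nabla u'\|^2+O(\sigma^5).$$

Thus $|(h_0,a_2)|\ge c_0\sigma^4$. Also $a_1\ne0$: otherwise the analytic function $\operatorname{rot}u'$ would vanish on $Q$, and so $u'=0$. With $\sigma=\mu^{1/(2k+3)}$, Lemma 6.1 applies with

$$R_0\le C\big(\sigma^{2k+2}+\mu\sigma^{-1}\big)\sigma^{-4}\le C\mu^{(2k-2)/(2k+3)}.\tag{6.4}$$

The exponent equals $2/7$ for $k=2$ and tends to $1$ as $k\to\infty$.

**A horizontal wall.** Let $d=2$ or $3$. Let $\Omega\subset\{x_d>0\}$ be bounded and convex, with $C^\infty$ boundary for $x_d>0$, and let it be a vertical cylinder for $0<x_d<1$. Take $\Gamma_D$ to be the base, $\Sigma=\Gamma\cap\{x_d\ge1\}$ and $Q=\Omega$.

The flux $\chi_*=\lambda\,n\cdot e_d$ on $\Gamma_N$ is supported in $\Sigma$, and its linear response is the hydrostatic state $(0,x_d)$. Let $\chi_1$ be supported in $\Sigma$ and not proportional to $\chi_*$, and let $(v_1,\vartheta_1)$ be its linear response. Then $v_1\ne0$, since otherwise $\vartheta_1$ would be a multiple of $x_d$.

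For $\chi_0=\chi_*+\sqrt\mu\,\chi_1$ we have

$$u'=\sqrt\mu\,v_1,\qquad u''=\sqrt\mu\,v_2+O(\mu),$$

where $(v_2,\vartheta_2)\in Z$ solves $A((v_2,\vartheta_2),z)=-(v_1\cdot e_d,S)$ for all $z=(v,S)\in Z$.

Suppose that $v_2=sv_1$ for some $s$. Then $\vartheta_2-s\vartheta_1$ depends only on $x_d$, and so does $v_1\cdot e_d=\lambda\Delta(\vartheta_2-s\vartheta_1)$. Since $v_1\in H_0^1(\Omega)^d$, this gives $v_1\cdot e_d=0$. Then $\nu\|\nabla v_1\|^2=-(b\vartheta_1,v_1)=0$, a contradiction.

Each $\mathcal O$ is injective on $V$. Hence, for small $\mu$, the component $h_0$ of $a_2$ orthogonal to $a_1$ has norm at least $c_0\sqrt\mu$. Lemma 6.1 applies with $R_0\le C\sqrt\mu$.

The following theorem collects these examples.

**Theorem 6.2.** *In each of the following cases there are a fixed geometry and a constant $C$ with this property. For every sufficiently small $\mu>0$, there are a segment $K_1$, with arbitrarily small admissible states, and a target $h$ with $\|h\|\le C\mu^s$, such that $P(h,0)$ has two solutions with residuals at most $C\mu^s$.*

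1. *$s=2/7$, $\mathcal O=\mathcal O_1$, $Q=\Omega$, and all of (i)–(vii) hold.*
2. *$s<1$ is arbitrary, $\mathcal O$ is any of the three operators, and all conditions except (vi) hold.*
3. *$s=1/2$, $\mathcal O$ is any of the three operators, $Q=\Omega$, and all conditions hold except that $\Gamma_D$ is horizontal.*

By case 1, the function $\mu^{2/7}$ in Theorems 5.6 and 5.7 cannot be replaced by one of larger order as $\mu\to0$. By cases 2 and 3, these theorems fail for all three functionals if either geometric hypothesis is dropped. Case 2 also shows that the linear dependence on $\mu$ in Theorem 4.1 cannot be relaxed to a smaller power.

## 7. Conclusion

In the setting of [1], optimal solutions depend Lipschitz continuously on the boundary velocity. The amount of regularization needed for uniqueness depends on how well the observed velocity determines the temperature. Under conditions (iv)–(vii), with a small residual and a nonsingular state, vorticity and $H^1$ tracking need none. For $L^2$ tracking with residual $r$, the required parameter is of order $r^{7/2}$ instead of $r$.

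The results of Section 5 concern heat flux control only. The control sets in Section 6 depend on $\mu$, so optimality is established for estimates that are uniform over convex sets. We have not decided whether $2/7$ can be improved for a particular set, such as a ball, or whether $\sqrt\mu$ is the exact threshold for a horizontal wall.

## References

[1] G. Alekseev and D. Tereshko, "Stability of optimal controls for the stationary Boussinesq equations," *International Journal of Differential Equations*, vol. 2011, Article ID 535736, 2011.

[2] G. V. Alekseev and A. M. Khludnev, "The stability of solutions to extremal problems of boundary control for stationary heat convection equations," *Sibirskii Zhurnal Industrial'noi Matematiki*, vol. 13, no. 2, pp. 5–18, 2010.

[3] G. V. Alekseev and D. A. Tereshko, "Two-parameter extremum problems of boundary control for stationary thermal convection equations," *Zhurnal Vychislitel'noi Matematiki i Matematicheskoi Fiziki*, vol. 51, no. 9, pp. 1645–1664, 2011.

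[4] R. V. Brizitskii and P. A. Maksimov, "On the stability of solutions of control problems for a nonlinear reaction–diffusion–convection model," *Differentsial'nye Uravneniya*, vol. 59, no. 3, pp. 409–421, 2023.

[5] T. Roubíček and F. Tröltzsch, "Lipschitz stability of optimal controls for the steady-state Navier–Stokes equations," *Control and Cybernetics*, vol. 32, no. 3, pp. 683–705, 2003.

[6] A. Domínguez Corella, N. Jork, Š. Nečasová, and J. S. H. Simon, "Stability analysis of the Navier–Stokes velocity tracking problem with bang-bang controls," arXiv:2307.07283.

[7] N. Jork and J. S. H. Simon, "Analysis of unregularized optimal control problems constrained by the two-dimensional Boussinesq system," *SIAM Journal on Mathematical Analysis*, vol. 57, no. 4, 2025; arXiv:2402.06873.

[8] F. Fuica and N. Jork, "Error estimates for an unregularized optimal control problem for the stationary Navier–Stokes equations," arXiv:2605.01633.

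[9] C. Christof and D. Hafemeyer, "On the nonuniqueness and instability of solutions of tracking-type optimal control problems," arXiv:2007.08250.

[10] D. Pighin, "Nonuniqueness of minimizers for semilinear optimal control problems," arXiv:2002.04485.

[11] J. Málek and T. Roubíček, "Optimization of steady flows for incompressible viscous fluids," in *Applied Nonlinear Analysis*, Kluwer/Plenum, New York, 1999.

[12] A. Ahmad Ali, K. Deckelnick, and M. Hinze, "Global minima for semilinear optimal control problems," arXiv:1503.07086.

[13] G. Chavent, *Nonlinear Least Squares for Inverse Problems*, Springer, 2009.

[14] A. Farhat, M. S. Jolly, and E. S. Titi, "Continuous data assimilation for the 2D Bénard convection through velocity measurements alone," arXiv:1410.1767.

[15] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, Berlin, 1986.

[16] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

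[17] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd edition, Springer, New York, 2011.

[18] C. B. Morrey, "On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations. Part I," *American Journal of Mathematics*, vol. 80, pp. 198–218, 1958.
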